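# A short proof of van der Laan's identity for the nonparametric maximum likelihood estimator in missing data and biased sampling models

Claude

*Autonomous unpublished manuscript*

Van der Laan (1995) expressed the error of the nonparametric maximum likelihood estimator of a linear parameter as a multiple of the empirical process, evaluated at the estimated efficient influence function. The model is linear up to normalization, and the influence function is required to satisfy a continuity condition and a score equation. We prove this identity under the same assumptions without computing a score. The main step is to divide one equation between real numbers by $t$ and let $t$ tend to zero. In the random truncation model the identity reduces to a telescoping sum.

*Keywords:* Biased sampling; efficient influence function; missing data; product limit estimator

## 1. Introduction

Consider an independent sample $X_1,\dots,X_n$ with common law $P_{F,G}$, where the distributions $F$ and $G$ are unknown and unrestricted. Write $P_n$ for the empirical measure and $Pf$ for $\int f\,\mathrm dP$. We call $(F_n,G_n)$ a nonparametric maximum likelihood estimator (NPMLE) if, for some measure $\mu_n$ dominating $P_{F_n,G_n}$,

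$$
P_{F_n,G_n}\ \text{ maximizes }\ P_n\log(\mathrm dP/\mathrm d\mu_n)\ \text{ over the laws } P\ll\mu_n \text{ in the model.} \tag{1}
$$

The target is a real linear functional $\Psi(F)$, estimated by $\Psi(F_n)$. Unless a second subscript is shown, $G$ is held at its true value and dropped from the notation.

Missing data and biased sampling models have the form

$$
P_F=Q_F/\alpha(F),\qquad F\mapsto Q_F\ \text{ linear}, \tag{2}
$$

where $Q_F$ is a finite non-negative measure with total mass $\alpha(F)$. We consider $P_F$ only when $\alpha(F)>0$. Let $\ell_n$ be the efficient influence function at $(F_n,G)$. Under a continuity condition and the efficient score equation, (9) and (10) below, van der Laan (1995) obtained

$$
\Psi(F_n)-\Psi(F)=\frac{\alpha(F)}{\alpha(F_n)}\,(P_n-P_F)\,\ell_n . \tag{3}
$$

This extends his identity for linear models, where $\alpha$ is constant (see van der Laan 1994, 1996). His proof differentiates the quotient (2) to find the score, separately expands the difference of two such quotients, and observes that the two resulting signed measures are proportional.

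In this note we remove both calculations. We integrate the influence function first, and use that its expectation, multiplied by $\alpha$, is linear in $F$. The normalizing constant is then never differentiated, and the ratio in (3) appears when we divide by it (see (7)). The principle that an affine expectation is determined by one value and one derivative is familiar from work on double robustness; see Chernozhukov *et al.* (2022), Escanciano and Gazzei (2026) and, for convex models, Ying (2024). Our contribution is to apply it to the unnormalized expectation. The subsequent passage to the NPMLE follows van der Laan.

We begin by recalling the definition of the efficient influence function. We then prove the identity and draw its asymptotic consequences, and we close with the random truncation model.

## 2. Biased sampling models

Fix a distribution $H$. For bounded $h\in L_0^2(H)$ let $H_t=(1+th)H$, which is a distribution for small $|t|$, and put $L_t=\mathrm dP_{H_t}/\mathrm dP_H$. The *score* $Ah$ is the limit of $t^{-1}\log L_t$ in $L^2(P_H)$. Scores for $G$ are defined in the same way. As in van der Laan (1995), we assume that these limits exist and extend to continuous linear operators on $L_0^2(H)$ and $L_0^2(G)$, with values in $L_0^2(P_H)$.

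Let $A^*h$ be $Ah$ minus its projection on the closed span of the scores for $G$. Suppose that $\Psi(hH)=\langle\kappa,h\rangle_H$ for some $\kappa\in L_0^2(H)$ and all bounded $h\in L_0^2(H)$. The *efficient influence function* at $H$ is

$$
\ell_H=A^*v,\qquad\text{where } A^{*\mathrm T}A^*v=\kappa, \tag{4}
$$

provided such a $v$ exists (Bickel *et al.* 1993).

Let $F\le cH$ for a constant $c$, and take $h=\mathrm dF/\mathrm dH-1$, so that

$$
H_t=(1-t)H+tF .
$$

The function $\ell=\ell_H$ has mean zero and is orthogonal to the scores for $G$. Hence $\langle\ell,Ah\rangle=\langle A^*v,A^*h\rangle=\langle\kappa,h\rangle_H$, that is,

$$
P_H\ell=0,\qquad \langle \ell,Ah\rangle_{P_H}=\Psi(F)-\Psi(H). \tag{5}
$$

These equations say that $\ell$ is a *gradient*, and we use nothing else about it. As usual, the inner product with a score is the derivative of an expectation, so (5) can be written as

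$$
P_H\ell=0,\qquad \lim_{t\downarrow0}\,t^{-1}P_{H_t}\ell=\Psi(F)-\Psi(H). \tag{6}
$$

To justify this, note that the bounds $(1-t)H\le H_t\le(1+ct)H$ carry over to $Q$ and $\alpha$. Thus $L_t=1+O(t)$ uniformly, so $L_t-1=\log L_t+O(t^2)$, and $t^{-1}P_{H_t}\ell=\langle\ell,(L_t-1)/t\rangle\to\langle\ell,Ah\rangle$. Also $\ell$ is $P_F$-integrable, because $Q_F\le cQ_H$.

We now prove the identity. By linearity, and because $Q_H\ell=0$,

$$
\alpha(H_t)\,P_{H_t}\ell=(1-t)\,Q_H\ell+t\,Q_F\ell=t\,\alpha(F)\,P_F\ell. \tag{7}
$$

Divide by $t$ and let $t\downarrow0$. Since $\alpha(H_t)\to\alpha(H)$, (6) gives

$$
\alpha(H)\{\Psi(F)-\Psi(H)\}=\alpha(F)\,P_F\ell. \tag{8}
$$

We have proved: *in a model of the form (2), identity (8) holds whenever $\Psi$ is linear, $\ell$ is a gradient at $H$, and $F$ has a bounded density with respect to $H$.* For $\ell=\ell_H$ this is equation (9) of van der Laan (1995).

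Equation (7) itself needs neither domination nor square integrability. It shows that (6) and (8) are equivalent for any $H$ and $F$, and for any $P_F$-integrable $\ell$ with $P_H\ell=0$.

We turn to the NPMLE. Fix a $P_F$-integrable version $\ell_n$ of $\ell_{F_n}$, defined also at the observations. Some condition on this version is needed, since (4) determines it only up to $P_{F_n}$-null sets, which $P_F$ may charge. Put $F_{n,\epsilon}=(1-\epsilon)F_n+\epsilon F$, and suppose that $\ell_{F_{n,\epsilon}}$ exists for small $\epsilon>0$ and that

$$
P_F\,\ell_{F_{n,\epsilon}}\to P_F\,\ell_n\qquad(\epsilon\downarrow0). \tag{9}
$$

Van der Laan's condition, convergence in $L^1(P_F)$, implies (9). Since $F\le F_{n,\epsilon}/\epsilon$, identity (8) holds at $H=F_{n,\epsilon}$. Both $\alpha$ and $\Psi$ are affine in $\epsilon$, so letting $\epsilon\downarrow0$ gives (8) with $H=F_n$ and $\ell=\ell_n$.

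The remaining ingredient is the *efficient score equation*

$$
P_n\ell_n=0. \tag{10}
$$

Combining it with (8) at $F_n$ gives

$$
\alpha(F_n)\{\Psi(F_n)-\Psi(F)\}=-\alpha(F)P_F\ell_n=\alpha(F)(P_n-P_F)\ell_n .
$$

This is the main result: *in a model of the form (2) with $\Psi$ linear, conditions (9) and (10) imply identity (3).*

*Equation (10) holds for the NPMLE in each of the following two cases.*

(a) The values $\ell_n(X_i)$ are the derivatives at $t=0$ of the log-densities at the $X_i$, along a two-sided submodel through $P_{F_n,G_n}$ dominated by $\mu_n$. By (1), the log-likelihood along this submodel has a maximum at $t=0$. Its derivative there is $P_n\ell_n$, which therefore vanishes. This is van der Laan's argument.

(b) The law $P_{F_n,G_n}$ has an atom at every observation, and $\ell_n$ lies in the closed span of the scores at $(F_n,G_n)$. Evaluation at each $X_i$ is then continuous on $L^2(P_{F_n,G_n})$. So the score in any bounded direction is a pointwise derivative at the observations, and the argument in (a) shows that $P_n$ vanishes on it. By continuity, $P_n$ vanishes on the closed span.

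The span in (b) contains the closure of the range of $A^*$ at $(F_n,G_n)$, which is where van der Laan places $\ell_n$ when $A^*$ does not depend on $G$. Without atoms, an element of $L^2$ has no values at the observations, and his requirement that $\ell_n$ be a score must be read pointwise, as in (a).

The asymptotic conclusions follow as in the original paper. Assume that (3) holds and that $D_n=\alpha(F)\ell_n/\alpha(F_n)$ lies in a fixed $P_F$-Donsker class, both with probability tending to one. The supremum of the empirical process over such a class is bounded in probability, so $\Psi(F_n)-\Psi(F)=O_P(n^{-1/2})$.

Suppose in addition that $\|D_n-\ell_F\|_{P_F}\to0$ in probability. For random elements of a Donsker class that converge in this sense, $\sqrt n(P_n-P_F)(D_n-\ell_F)\to0$ in probability (van der Vaart 1998, Lemma 19.24). Hence

$$
\Psi(F_n)-\Psi(F)=(P_n-P_F)\ell_F+o_P(n^{-1/2}),
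$$

which is asymptotic efficiency.

**Example** (*Random truncation model*)

Let $X\sim F$ and $C\sim G$ be independent and non-negative, and suppose that we sample $(X_i,C_i)$ from their joint law given $X<C$. Then

$$
Q_F(\mathrm dx,\mathrm dc)=I(x<c)\,F(\mathrm dx)\,G(\mathrm dc).
$$

Take $\Psi(F)=F(x_0)$, and assume that $\bar G=1-G$ is positive $F$-almost everywhere.

Van der Laan checks (8) in this model by means of the Duhamel equation for product integrals. Since (8) is linear in $F$, it is enough to check it at point masses. Geskus and Groeneboom (1999) likewise work with a pointwise equation at the NPMLE for interval censoring. For related unbiasedness properties under truncation, see Wang, Ying and Xu (2022).

At each observed value $u$ of $X$ define

$$
\lambda(u)=\frac{\#\{i:X_i=u\}}{\#\{i:X_i\le u<C_i\}} .
$$

Sums and products over $u$ below run over these values. The product limit estimator is $F_n(x)=\prod_{u>x}\{1-\lambda(u)\}$. Put $R(x)=\prod_{x_0<u<x}\{1-\lambda(u)\}$, so that $R(x)=1$ for $x\le x_0$ and $R(\infty)=F_n(x_0)$. Define

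$$
\ell_n(x,c)=\alpha(F_n)\left\{\sum_{u>x_0}I(x\le u<c)\,\frac{R(u)\lambda(u)}{\bar G(u)}-I(x>x_0)\,\frac{R(x)}{\bar G(x)}\right\}. \tag{11}
$$

Summing (11) over the observations gives zero by the definition of $\lambda$. This is (10).

Now fix $x$ with $\bar G(x)>0$ and integrate (11) over $c>x$. Every factor $\bar G$ cancels. Since $R(u)\lambda(u)=R(u)-R(u+)$, the sum telescopes to $R(x)-F_n(x_0)$, and so

$$
\int_{c>x}\ell_n(x,c)\,G(\mathrm dc)=\alpha(F_n)\{I(x\le x_0)-F_n(x_0)\}. \tag{12}
$$

The same integral of $|\ell_n|$ is at most $2\alpha(F_n)$, so we may integrate (12) with respect to $F$. The result is (8) at $H=F_n$. Together with (10) it proves (3) for almost every sample, with no need for (9).

Finally we confirm that (11) is the efficient influence function at $(F_n,G)$. The scores in this model are the centred functions of $x$ and the centred functions of $c$. From $F_n\{u\}=F_n(u)\lambda(u)$ we get $\int_{x<c}\ell_n(x,c)\,F_n(\mathrm dx)=0$, so $\ell_n$ is centred and orthogonal to the scores for $G$. On $\{x<c\}$ we have $I(x\le u<c)=I(x\le u)-I(c\le u)$, so $\ell_n$ is the sum of a score $Av$ and a score for $G$. Hence $\ell_n=A^*v$. By (12), $\langle\ell_n,A^*h\rangle=\langle\ell_n,Ah\rangle=\int_{[0,x_0]}h\,\mathrm dF_n$ for all $h\in L_0^2(F_n)$, which is (4).

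When $F_n(x_0)>0$, (11) is formula (13) of van der Laan (1995) evaluated at $F_n$, with $F_n(u)F_n(u-)$ in place of $F_n^2(u-)$. This correction matters only at atoms.

## References

Bickel, P.J., Klaassen, C.A.J., Ritov, Y. and Wellner, J.A. (1993) *Efficient and Adaptive Estimation for Semiparametric Models*. Baltimore, MD: Johns Hopkins University Press.

Chernozhukov, V., Escanciano, J.C., Ichimura, H., Newey, W.K. and Robins, J.M. (2022) Locally robust semiparametric estimation. *Econometrica*, **90**, 1501–1535.

Escanciano, J.C. and Gazzei, G. (2026) Debiasing functionals of conditional distributions. arXiv:2610.38529.

Geskus, R. and Groeneboom, P. (1999) Asymptotically optimal estimation of smooth functionals for interval censoring, case 2. *Ann. Statist.*, **27**, 627–674.

van der Laan, M.J. (1994) Proving efficiency of NPMLE and identities. Technical report 44, Group in Biostatistics, Berkeley.

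van der Laan, M.J. (1995) An identity for the nonparametric maximum likelihood estimator in missing data and biased sampling models. *Bernoulli*, **1**, 335–341.

van der Laan, M.J. (1996) Efficient estimation in the bivariate censoring model and repairing NPMLE. *Ann. Statist.*, **24**, 596–627.

van der Vaart, A.W. (1998) *Asymptotic Statistics*. Cambridge: Cambridge University Press.

Wang, Y., Ying, A. and Xu, R. (2022) Doubly robust estimation under covariate-induced dependent left truncation. arXiv:2208.06836.

Ying, A. (2024) A geometric perspective on double robustness by semiparametric theory and information geometry. arXiv:2404.13960.
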